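# Reward Shaping for Controlled Decoding: The Stackelberg Value of Partial Credit

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2026) proved that a threshold reward is the best bounded reward for a language model that solves the KL-regularized alignment problem exactly. They then applied it to controlled decoding, which does not solve that problem: it reweights each token by its expected reward under the base policy. We study the Stackelberg game against this decoder and determine its exact worst-case value for binary utilities, over all base policies and response lengths. The value is attained by a *ratchet reward*, which gives a failed response partial credit according to how close it came to success. For a target of base probability $p$, a reward range of $(1+o(1))\ln(1/p)\ln\ln(1/p)$, in units of the KL coefficient, always suffices for any fixed success probability and is necessary in the worst case. Every reward that depends only on the user's utility needs range $\Omega(1/p)$ whenever single tokens have bounded influence. An exponential gap also holds for KL divergence. For general utilities, matching an exact follower with range $L$ up to a fixed error takes range $(1+o(1))L\ln L$ in the worst case.

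## 1. Introduction

Inference-time alignment steers a frozen large language model (LLM) with a reward model, and that reward need not equal the user's utility. Wang et al. (2026) turned this observation into a Stackelberg game. A **leader** chooses a reward with values in $[0,B]$, and a **follower** maximizes it under a KL penalty of strength $\beta$. They showed that the leader should pay $B$ above a utility threshold and $0$ below it.

Their theorem concerns a follower that optimizes over whole responses. Their main algorithm passes the reward to *controlled decoding* (CD; Mudgal et al., 2024), which scores each token as if the base policy will write the rest of the response. When good responses are rare, a threshold reward gives all early tokens a score near zero, and the decoder makes its mistakes before the incentive reaches it. This paper asks:

> *Which bounded reward best steers controlled decoding, and how much can it achieve?*

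The answer is to pay for near misses. We track a high-water mark of the base policy's probability of success along the response, and pay a failure in proportion to the logarithmic growth of that mark.

We make three contributions. (1) We show that every transformation of the user's utility, including the threshold, can be exponentially suboptimal for CD, both in reward range and in KL divergence (Section 3). (2) We find the exact worst-case Stackelberg value for binary utilities and an explicit reward attaining it. This is our main result, Theorem 2. A simpler variant needs only constant-factor estimates of success probabilities (Section 4). (3) For arbitrary bounded utilities, we determine how much more reward range CD needs than the exact follower, including the leading constant (Section 5). None of the guarantees depends on the response length or the vocabulary size.

## 2. Related Work

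**Value-guided Decoding.** CD and value augmented sampling (Han et al., 2024) perform one step of regularized policy improvement, as in one-step offline RL (Brandfonbrener et al., 2021). Zhou et al. (2025) show that such methods can miss the KL-regularized optimum, and repair this by changing the value function. Other decoders condition on success directly (Yang and Klein, 2021), or use backtracking and resampling (Rohatgi et al., 2025; Golowich et al., 2026). These works change the follower. Our leader controls only the reward.

**Reward Shaping for Alignment.** The closest work is Wang et al. (2026), whose game and reward constraint we adopt. Balashankar et al. (2025) transform calibrated rewards in anticipation of an inference-time procedure. Potential-based shaping (Ng et al., 1999) preserves advantages and so has no effect on CD. Rewarding progress is an established idea (Setlur et al., 2025), and process rewards can help policy gradient exponentially (Mousavi-Hosseini and Erdogdu, 2026). We are not aware of an earlier optimality theorem for reward design against CD.

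**Game-theoretic Alignment and Contracts.** Ben-Porat et al. (2024) study budgeted shaping for an optimizing agent, and Chen et al. (2026) study several principals steering one LLM. We borrow from dynamic contract theory the method of designing a contract through its continuation value (Holmström and Milgrom, 1987; Sannikov, 2008). Our value process is a version of the martingales of Azéma and Yor (1979), corrected for jumps. Our worst-case instance discretizes an extremal martingale of Dubins and Gilat (1978).

## 3. Limitation of Outcome-Based Shaping

**Notation.** We fix a prompt and suppress it. Responses $y$ have length $T$ over a finite vocabulary, with padding if needed. The base policy is $\mu$, and $sa$ is the prefix $s$ followed by the token $a$. We consider only prefixes of positive base probability. The leader's *budget* is $L=B/\beta$.

Until Section 5, the user's utility is $r_U=\mathbf 1_A$ for a set $A$ of successful responses. An *instance* consists of a vocabulary, a length, a base policy and a utility. Write
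$$P(s)=\mu(A\mid s),\qquad p=\mu(A)\in(0,1),\qquad H=\ln(1/p).$$

### 3.1 The Two Followers

The *exact follower* answers a reward $r$ with $\rho_r(y)\propto\mu(y)e^{r(y)/\beta}$. The threshold reward $B\mathbf 1_A$ gives it success probability
$$\frac{e^Lp}{1-p+e^Lp}.\tag{1}$$
The *CD follower* samples one token at a time from
$$\nu_r(a\mid s)\propto\mu(a\mid s)\,e^{V(sa)},\qquad V(s)=\tfrac1\beta\,\mathbb E_\mu[r(y)\mid s].\tag{2}$$
Here $\beta V$ is the function that CD's value network is trained to predict. We assume throughout that the follower has learned it exactly.

**Lemma 1.** *If $s'$ extends $s$, then $\nu_r(s'\mid s)\le\mu(s'\mid s)\,e^{V(s')-V(s)}$. In particular, $0\le r\le B$ implies $\nu_r\le e^L\mu$ and $D_{\rm KL}(\nu_r\|\mu)\le L$.*

*Proof.* By Jensen's inequality, the normalizer in (2) is at least $e^{V(s)}$. Multiply the resulting one-token bounds. ∎

The budget therefore limits drift for CD as it does for the exact follower. For exact values, this removes the factor $T$ from Proposition 1 of Wang et al. (2026).

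### 3.2 Limitation of Rewards That Depend Only on Utility

Call a reward *outcome-based* if it equals $\phi(r_U)$ for some function $\phi$, which may depend on the instance. Hard and soft thresholds, capping, and min–max or mean–variance normalization are all outcome-based.

**Motivating example: a chain of steps.** In a *chain*, each of the $T$ binary tokens is independently a mistake with probability $\delta$, and success means making no mistake. Take $T=100$, $\delta=0.1$, $\beta=1$ and $B=44$. Formula (1) exceeds $1-10^{-14}$. Yet by Theorem 1 below, CD with the threshold reward succeeds less than $0.4\%$ of the time.

Now pay $43.6$ for success, and $0.4(t-1)$ if the first mistake is at position $t$. After $t$ correct tokens, $V=3.6+0.4t$, so the correct token always leads by $4$. CD succeeds with probability $(1+e^{-4}/9)^{-100}>81\%$.

This failure of outcome-based rewards is general. Say that an instance has *influence at most $K$* if $P(sa)\le KP(s)$ for all $s,a$. This is the action-level coverage condition of Rohatgi et al. (2025).

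**Theorem 1 (Limits of outcome-based rewards).**

*(a) On every instance with influence at most $K$, every outcome-based reward in $[0,B]$ satisfies*
$$\nu_r(A)\le e\max\{1,KL\}\,p.$$

*(b) For each integer $N\ge4$, there is an instance with $p=1/N$ on which every outcome-based reward with $\nu_r(A)\ge1/2$, whatever its range, has $D_{\rm KL}(\nu_r\|\mu)\ge(N-1)/700$.*

The proof is in Appendix A.1. Part (a) replaces the exponential gain $e^L$ in (1) by a linear one. Part (b) shows that raising the reward strength can incur a KL divergence of order $1/p$, although conditioning on success costs only $\ln(1/p)$.

## 4. Stackelberg Reward Shaping for Controlled Decoding

### 4.1 Stackelberg Game Formulation

The leader knows the instance and chooses any reward on complete responses with values in $[0,B]$. The follower plays (2). The success probability that the leader can guarantee is
$$\mathrm{Val}(p,L)=\inf_{\text{instances with }\mu(A)=p}\ \ \max_{0\le r\le B}\ \nu_r(A).\tag{3}$$

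### 4.2 Characterizing the Optimal Reward Model

For a *mark* $c\in(0,1]$, let $h_c$ be the function $-\ln x$, replaced below $c$ by its tangent:
$$h_c(x)=\begin{cases}1-x/c-\ln c,&0\le x\le c,\\ -\ln x,&c\le x\le1.\end{cases}$$
It is convex in $x$, and continuous and nonincreasing in $c$.

**Definition 1 (Ratchet reward).** Fix a *gap* $\Delta\in[L/(1+H),\,L]$. Give the empty prefix the mark $c_0=e^{1-L/\Delta}\in[p,1]$. At a prefix $s$ with mark $c=c(s)$, let $c'$ be the smallest number in $[c,1]$ such that
$$\sum_a\mu(a\mid s)\,h_{c'}(P(sa))=h_c(P(s)),\tag{4}$$
and set $c(sa)=\max\{c',P(sa)\}$. The reward is
$$r_\Delta(y)=\begin{cases}B,&y\in A,\\ \beta\Delta\ln\big(c(y)/c_0\big),&y\notin A.\end{cases}$$

Equation (4) has a solution by continuity. At $c'=c$, its left side is at least its right side by Jensen's inequality. At $c'=1$, its left side is $1-P(s)\le h_c(P(s))$. Since $c_0\le c(y)\le1$, the reward lies in $[0,B]$.

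The mark is at least the largest success probability reached so far, and it moves only when an available token would exceed it. The choice $\Delta=L$ gives the threshold reward.

Define
$$F_\Delta(p,L)=\exp\left(-\int_{v_0}^{\Delta}\frac{e^{-v}}{v}\,dv-\Big(\frac L\Delta-1\Big)e^{-\Delta}\right),\qquad v_0=\frac{\Delta p}{c_0}.$$
Set $\Delta^*=L$ if $p\ge1-\ln(1+L)/L$. Otherwise let $\Delta^*\in(0,L)$ solve
$$p\,e^{L/\Delta-1}=1-\frac{\ln(1+\Delta)}{\Delta}.\tag{5}$$
The left side decreases from $\infty$ to $p$ and the right side increases, so there is a unique root. At the root $p/c_0<1$, so $\Delta^*$ is an allowed gap.

**Theorem 2 (Optimality of the ratchet reward).** *Let $p\in(0,1)$ and $L>0$.*

*(a) On every instance with $\mu(A)=p$, and for every allowed gap, $\nu_{r_\Delta}(A)\ge F_\Delta(p,L)$.*

*(b) On the chain of length $T$ with $\mu(A)=p$, every reward in $[0,B]$ satisfies $\nu_r(A)\le F_{\Delta^*}(p,L)+O_{p,L}(1/T)$.*

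*Consequently,*
$$\mathrm{Val}(p,L)=F_{\Delta^*}(p,L).$$

The proof is in Appendices A.2 and A.3. Under the ratchet reward, a token that keeps $P$ at the mark leads a fatal token by about $\Delta$, however small $P$ is. Under the threshold reward, the lead is only $LP$. The leader pays for the constant lead by raising the payment for failure by $\beta\Delta$ each time the mark grows by a factor of $e$.

**Corollary 1.**

*(a) For all $p$ and $L$,*
$$\exp\big(-He^{-L/(H+1)}\big)\le\mathrm{Val}(p,L)\le\exp\big(-He^{-L/H}\big).$$

*(b) The threshold reward guarantees $\mathrm{Val}(p,L)$ on all instances if and only if $p\ge1-\ln(1+L)/L$.*

The proof is in Appendix A.4. By (a), for $0<\eta<H$, the least budget that guarantees success probability $e^{-\eta}$ lies between
$$H\ln(H/\eta)\qquad\text{and}\qquad(H+1)\ln(H/\eta).$$

For fixed $\eta$ and $p\to0$, this gives three comparisons.

- By Lemma 1, any reward needs budget at least $H-\eta$. The ratchet's budget is therefore within a factor $(1+o(1))\ln\ln(1/p)$ of optimal on *every* instance.
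- On every instance of bounded influence, its budget is exponentially smaller than that of any outcome-based reward.
- Its KL divergence is $O(\ln(1/p)\ln\ln(1/p))$, against $\Omega(1/p)$ in Theorem 1(b).

The last comparison has no counterpart for the exact follower. There, a positive multiple of $r_U$ already maximizes utility at its own KL divergence.

### 4.3 Computing the Ratchet Reward

The leader finds $\Delta^*$ from (5) by bisection. To score a response, she solves the monotone scalar equation (4) once per token. This uses only $\mu(a\mid s)$ and $P(sa)$ at the prefixes $s$ of that response. Up to the factor $B$, $P$ is the function that Wang et al. (2026) already estimate when they train CD on a hard threshold reward.

### 4.4 Relaxation to Approximate Success Probabilities

Suppose the leader has only an estimate $\hat P$ with values in $[0,1]$. Assume that $P/\kappa\le\hat P\le\kappa P$ on all prefixes, and that $\hat P=\mathbf 1_A$ on complete responses. She can then pay for each doubling of the estimate.

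Let $n=1+\lceil\log_2(1/\hat P(\varnothing))\rceil\le2+\log_2(\kappa/p)$. For $0\le j<n$, let $M_j$ be the set of responses that have a prefix with $\hat P\ge2^{j-n+1}$. Let $M_n=A$.

**Theorem 3.** *On every instance with influence at most $K$, the reward $r=\frac Bn\sum_{j=1}^n\mathbf 1_{M_j}$ satisfies*
$$\nu_r(A)\ge1-n\exp\Big(-\frac{L}{2\kappa^2Kn}\Big).$$

The proof is in Appendix A.5. For constant $\kappa$ and $K$, the budget keeps its optimal order, and the leader's estimation errors do not accumulate with $T$.

## 5. Extension to General Utilities

Now let $r_U$ take arbitrary values in $[0,1]$. Define
$$U(L)=\max_{0\le r\le\beta L}\mathbb E_{\rho_r}[r_U],\qquad U^{\rm CD}(L)=\max_{0\le r\le\beta L}\mathbb E_{\nu_r}[r_U].$$
The first is the optimum characterized by Wang et al. (2026). Let $\Lambda_\eta(L)$ be the infimum of the budgets $L'$ such that $U^{\rm CD}(L')\ge U(L)-\eta$ on every instance.

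**Theorem 4 (The price of token-level decoding).** *For each fixed $\eta\in(0,1)$,*
$$\Lambda_\eta(L)=(1+o(1))\,L\ln L\qquad(L\to\infty).$$
*The upper bound is attained by a ratchet reward for a set $\{r_U\ge m\}$. If the leader is restricted to outcome-based rewards, the required budget is $\Omega_\eta(e^L)$.*

The proof is in Appendix A.6. A utility threshold still selects the target, but responses below it must receive partial credit.

## 6. Future Work

Theorem 2 is exact in the worst case. It does not identify the best reward for each individual instance, and for general utilities our result is sharp only asymptotically. Our follower also samples with exact values, whereas the experiments of Wang et al. (2026) select greedily with learned values. Reward design under errors in the follower's value function remains to be studied, as does the empirical performance of the ratchet reward.

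## 7. Conclusion

The best reward depends on the algorithm that receives it. Threshold rewards are optimal for an exact KL-regularized follower, but they can be exponentially wasteful for controlled decoding. Partial credit for the logarithm of a high-water mark attains the exact worst-case value against this decoder. With it, a single step of policy improvement nearly matches exact optimization at any response length, at the cost of a logarithmic factor in the budget.

## Appendix A. Omitted Proofs

### A.1 Proof of Theorem 1

Adding a constant to $r$ does not change (2). We may therefore write an outcome-based reward as $r=\beta\lambda\mathbf 1_A$, so that $V=\lambda P$.

**Part (a).** Here $\lambda\le L$, and $K\ge1$ because $P$ is a martingale under $\mu$. If $\lambda\le1/K$, Lemma 1 gives $\nu_r(A)\le e^{\lambda(1-p)}p\le ep$.

Otherwise put $x=1/(K\lambda)<1$. The claim is trivial if $p\ge x$, so assume $p<x$. Let $S$ be the set of prefixes at which $P$ first reaches or exceeds $x$. Every successful response passes through $S$, and $\sum_{s\in S}\mu(s)\le p/x$. For $s\in S$, the influence bound gives $V(s)\le\lambda Kx=1$, so $\nu_r(s)\le e\mu(s)$ by Lemma 1. Hence $\nu_r(A)\le ep/x\le eKLp$.

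**Part (b).** The first $T-1$ tokens are fair signs. They move a counter that starts at $1$ and freezes on reaching $0$ or $N$. The last token signals success with probability equal to the counter divided by $N$. Before that token, $P$ equals this ratio, so $p=1/N$.

Under CD, an unfrozen counter moves down rather than up with odds $x=e^{-2\lambda/N}$. For every $\lambda$, it freezes within any $N$ consecutive steps with probability at least $2^{-N}$. Fix $T$ so large that, for every $\lambda$, it remains unfrozen with probability at most $1/6$.

If $\nu_r(A)\ge1/2$, the counter reaches $N$ with probability at least $1/3$. By the gambler's ruin formula, this probability is at most $1/(1+x+\dots+x^{N-1})$. Thus $1+x+x^2+x^3\le3$, which forces $x\le0.82$.

By Pinsker's inequality, each unfrozen step contributes at least $\frac12\big(\frac{1-x}{1+x}\big)^2\ge0.0048$ to the KL divergence. The expected number of such steps is at least $(N-1)/3$. The chain rule for KL divergence gives the claim. ∎

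### A.2 Proof of Theorem 2(a)

Fix $\Delta>0$ and put $\varepsilon=e^{-\Delta}$. Note that $\Delta+\varepsilon\ge1$. For $z\ge0$ define
$$h(z)=\begin{cases}1-z,&z\le1,\\-\ln z,&z\ge1,\end{cases}\qquad d(z)=h(z)-1+z,\qquad w(z)=\exp\Big(\int_1^z\frac{e^{-\Delta\min\{t,1\}}}{t}\,dt\Big),$$
with $w(0)=0$. The function $w$ is continuous and strictly increasing, and $w(z)=z^\varepsilon$ for $z\ge1$. Also $h_c(x)=h(x/c)-\ln c$.

We first prove a pointwise inequality.

**Lemma 2.** *For all $u\in(0,1]$ and $z\ge0$,*
$$e^{-\Delta h(z)}\Big(\frac{w(z)}{w(u)}-1\Big)\ge\varepsilon\Big(\frac zu-1+\Delta\,d(z)\Big).\tag{6}$$

*Proof.* **Case 1: $z\le1$.** Here $d(z)=0$, and (6) is equivalent to $g(z)\ge0$, where
$$g(z)=\frac{w(z)}{w(u)}-1-e^{-\Delta z}\Big(\frac zu-1\Big).$$
We have $g(0)=g(u)=0$. Differentiation gives $g'(z)=e^{-\Delta z}k(z)/u$, with
$$k(z)=\exp\Big(-\int_u^z\frac{1-e^{-\Delta t}}{t}\,dt\Big)-1+\Delta(z-u).$$
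The integrand is decreasing, so the exponent is convex, and hence $k$ is convex. Moreover,
$$k(u)=0,\qquad k'(u)=\Delta-\frac{1-e^{-\Delta u}}{u}>0.$$
Thus $k\ge0$ on $[u,1]$, and so $g\ge0$ there. Within $(0,u]$, the set $\{k\le0\}$ is an interval ending at $u$. On $[0,u]$, therefore, $g$ is first nondecreasing and then nonincreasing. It vanishes at both ends, so it is nonnegative.

**Case 2: $z\ge1$.** We claim that
$$z^{\Delta+\varepsilon}-z^\Delta\ge\varepsilon(z-1)+\varepsilon\Delta(z-1-\ln z).\tag{7}$$
Expand both sides in $t=\ln z\ge0$. Their constant terms vanish. On the left, the coefficient of $t^n/n!$ is $b_n=(\Delta+\varepsilon)^n-\Delta^n$. On the right, it is $\varepsilon$ for $n=1$ and $\varepsilon(1+\Delta)$ for $n\ge2$. Now
$$b_1=\varepsilon,\qquad b_2=\varepsilon(2\Delta+\varepsilon)\ge\varepsilon(1+\Delta),\qquad b_{n+1}=(\Delta+\varepsilon)b_n+\varepsilon\Delta^n\ge b_n,$$
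which proves (7).

Case 1 at $z=1$ gives $1/w(u)-1\ge\varepsilon(1/u-1)\ge0$. Using this, (7) and $z^{\Delta+\varepsilon}\ge z$, the left side of (6) is
$$\big(z^{\Delta+\varepsilon}-z^\Delta\big)+\Big(\frac1{w(u)}-1\Big)z^{\Delta+\varepsilon}\ \ge\ \varepsilon(z-1)+\varepsilon\Delta\,d(z)+\varepsilon\Big(\frac1u-1\Big)z.$$
The last expression is the right side of (6). ∎

The next lemma handles one decoding step with an arbitrary next-token distribution.

**Lemma 3.** *Let $q\in(0,1]$ and $\alpha\ge0$. Let $Z\ge0$ be a finitely supported random variable with $\mathbb EZ=qe^{-\alpha}$ and $\mathbb Eh(Z)=1-q+\alpha$. Then*
$$\frac{\mathbb E\big[e^{-\Delta h(Z)}w(Z)\big]}{\mathbb E\big[e^{-\Delta h(Z)}\big]}\ge e^{-\varepsilon\alpha}w(q).$$

*Proof.* Choose $u\in(0,q]$ with $w(u)=e^{-\varepsilon\alpha}w(q)$. For $x\in[u,1]$, set
$$J(x)=e^{\Delta(1-x)}\ge1,\qquad I(x)=\int_u^x\frac{J(t)}t\,dt\ge0.$$
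The definition of $w$ gives $\alpha=I(q)$.

Take expectations in (6). We have $\mathbb Ed(Z)=\alpha-q+qe^{-\alpha}$ and $\mathbb EZ/u-1\ge\ln(\mathbb EZ/u)$. Therefore
$$\mathbb E\Big[e^{-\Delta h(Z)}\Big(\frac{w(Z)}{w(u)}-1\Big)\Big]\ge\varepsilon\,G(q),$$
where
$$G(x)=\ln\frac xu-I(x)+\Delta\big(I(x)-x+xe^{-I(x)}\big).$$
It remains to show that $G(q)\ge0$. We have $G(u)=0$. Since $e^{-I}\le1$ and $1-J\le0$,
$$\begin{aligned}xG'(x)&=1-J+\Delta\big(J-x+xe^{-I}(1-J)\big)\\&\ge1-J+\Delta(1-x)J\\&=1-J+J\ln J\ \ge\ 0.\end{aligned}$$
Thus $G$ is nondecreasing on $[u,1]$. ∎

**Proof of Theorem 2(a).** Put $w_c(x)=c^\varepsilon w(x/c)$. When $x\ge c$, neither $h_c(x)=-\ln x$ nor $w_c(x)=x^\varepsilon$ depends on $c$. Hence, in the notation of Definition 1,
$$h_{c(sa)}(P(sa))=h_{c'}(P(sa)),\qquad w_{c(sa)}(P(sa))=w_{c'}(P(sa)).\tag{8}$$

By (4) and (8), the process $L-\Delta h_{c(s)}(P(s))$ is a martingale under $\mu$. On a successful response it equals $L$. On a failed response it equals $L-\Delta(1-\ln c(y))=\Delta\ln(c(y)/c_0)$. These are the values of $r_\Delta/\beta$, so the follower's value function is
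$$V(s)=L-\Delta\,h_{c(s)}(P(s)).\tag{9}$$

We show that $W(s)=w_{c(s)}(P(s))$ is a submartingale under $\nu_{r_\Delta}$. The required inequality is trivial at prefixes with $P(s)=0$. At any other incomplete prefix, let
$$q=P(s)/c,\qquad\alpha=\ln(c'/c),\qquad Z=P(sa)/c'\ \text{ with }\ a\sim\mu(\cdot\mid s).$$
The mark is always at least $P$, so $q\in(0,1]$. Also $\mathbb EZ=qe^{-\alpha}$, and (4) reads $\mathbb Eh(Z)=1-q+\alpha$.

By (8) and (9), CD reweights $\mu(\cdot\mid s)$ in proportion to $e^{-\Delta h(Z)}$, and $W(sa)=(c')^\varepsilon w(Z)$. Lemma 3 gives
$$\sum_a\nu_{r_\Delta}(a\mid s)\,W(sa)\ge(c')^\varepsilon e^{-\varepsilon\alpha}w(q)=c^\varepsilon w(q)=W(s).$$
On complete responses, $W=\mathbf 1_A$. Therefore
$$\nu_{r_\Delta}(A)\ge c_0^\varepsilon\,w(p/c_0)=F_\Delta(p,L),$$
where the equality follows by substituting $v=\Delta t$ in the definition of $w$. ∎

### A.3 Proof of Theorem 2(b)

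Let $\tau=H/T$. The chain has mistake probability $\delta=1-e^{-\tau}$. Write $1$ for a correct token and $0$ for a mistake. All constants in $O(\cdot)$ below depend only on $p$ and $L$.

**Reduction to a path.** Fix any reward in $[0,B]$, and set $g_i=V(1^i)-V(1^{i-1}0)$. Since $V$ is a martingale with values in $[0,L]$,
$$V(1^i)-V(1^{i-1})=\delta g_i,\qquad g_i\le V(1^i),\qquad|g_i|\le L.$$
By (2),
$$-\ln\nu_r(A)=\sum_{i=1}^T\ln\Big(1+\frac{\delta}{1-\delta}\,e^{-g_i}\Big).$$
Let $v:[0,H]\to[0,L]$ be the piecewise linear function with $v(i\tau)=V(1^i)$. On its $i$-th piece, $v'=g_i+O(\tau)$. Hence
$$v'\le v+O(\tau),\qquad-\ln\nu_r(A)=\int_0^He^{-v'(t)}\,dt+O(\tau).\tag{10}$$

**The comparison path.** Take $\Delta=\Delta^*$, with the associated $c_0$, $v_0$ and $\varepsilon=e^{-\Delta}$. The definition of $\Delta^*$ gives
$$e^{-v_0}\le(1+\Delta)e^{-\Delta},\quad\text{with equality if }\Delta<L.\tag{11}$$
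Let $t_1=\ln(c_0/p)\in[0,H]$, and define
$$v_*(t)=\begin{cases}v_0e^t,&0\le t\le t_1,\\ \Delta(1+t-t_1),&t_1\le t\le H.\end{cases}$$
Then $v_*(t_1)=\Delta$, $v_*(H)=L$, and $\int_0^He^{-v_*'}\,dt=-\ln F_\Delta(p,L)$.

Put $\xi=v-v_*$, so that $\xi(H)\le0$. By convexity of the exponential,
$$\int_0^He^{-v'}dt\ge-\ln F_\Delta(p,L)-\int_0^He^{-v_*'}\,\xi'\,dt.\tag{12}$$
It suffices to bound the last integral above by $O(\tau)$.

**A dual certificate.** On $[0,t_1]$, let $\lambda=(e^{-v_0}-e^{-v_*})/v_*\ge0$. Then $\lambda(0)=0$ and
$$\lambda'=e^{-v_*}-\lambda=\frac{(1+v_*)e^{-v_*}-e^{-v_0}}{v_*}\ge0.$$
The inequality follows from (11), because $(1+x)e^{-x}$ is decreasing for $x\ge0$ and $v_*\le\Delta$ on this interval.

On the same interval $v_*'=v_*$, so (10) gives $\xi'\le\xi+O(\tau)$. Thus
$$e^{-v_*'}\xi'=\lambda\xi'+\lambda'\xi'\le(\lambda\xi)'+O(\tau).$$
On $[t_1,H]$ we have $e^{-v_*'}=\varepsilon$. Integrating over both intervals,
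$$\int_0^He^{-v_*'}\xi'\,dt\le\lambda(t_1)\xi(t_1)+\varepsilon\big(\xi(H)-\xi(t_1)\big)+O(\tau).$$

If $\Delta<L$, equality in (11) gives $\lambda(t_1)=\varepsilon$, and the right side is $\varepsilon\xi(H)+O(\tau)$. If $\Delta=L$, then $t_1=H$, and it is $\lambda(H)\xi(H)+O(\tau)$. In both cases it is at most $O(\tau)$. Together with (10) and (12), this proves (b).

Letting $T\to\infty$ and using part (a) gives $\mathrm{Val}=F_{\Delta^*}$. ∎

### A.4 Proof of Corollary 1

**Part (a).** The gap $\Delta=L/(H+1)$ has $c_0=p$ and $v_0=\Delta$, so $F_\Delta=\exp(-He^{-\Delta})$. Theorem 2(a) gives the lower bound. For the upper bound, apply Jensen's inequality to the comparison path:
$$-\ln\mathrm{Val}(p,L)=\int_0^He^{-v_*'}dt\ge He^{-(L-v_0)/H}\ge He^{-L/H}.$$

**Part (b).** By Theorem 2(a), the threshold reward guarantees $F_L$. On the chain it has $V(1^i)=Lpe^{i\tau}$, so by (10) its success probability tends to $F_L$. Its worst-case success probability is therefore exactly $F_L$. This equals $\mathrm{Val}$ when $\Delta^*=L$.

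If $\Delta^*<L$, differentiate with $v_0=\Delta pe^{L/\Delta-1}$:
$$\frac{d}{d\Delta}\big(-\ln F_\Delta\big)=\frac{L-\Delta}{\Delta^2}\Big(e^{-v_0}-(1+\Delta)e^{-\Delta}\Big).$$
By the monotonicity of the two sides of (5), this is positive on $(\Delta^*,L)$. Hence $F_L<F_{\Delta^*}$. ∎

### A.5 Proof of Theorem 3

Put $\ell_j=2^{j-n+1}$ and $q=1/(2\kappa^2K)$. The sets $M_0\supseteq\dots\supseteq M_n$ are nested, and $M_0$ contains every response. Fix $j<n$ and a prefix $s$ at which $\hat P$ first reaches or exceeds $\ell_j$. We claim that $\mu(M_{j+1}\mid s)\ge q$.

If $j=n-1$, then $\mu(M_n\mid s)=P(s)\ge1/\kappa\ge q$. If $j<n-1$ and $\hat P(s)\ge2\ell_j$, the probability is one.

In the remaining case, every successful extension of $s$ has a first prefix $s'$ with $\hat P(s')\ge2\ell_j$. The parent of $s'$ has $P<2\kappa\ell_j$, so $P(s')\le2\kappa K\ell_j$. Summing over these prefixes gives
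$$\ell_j/\kappa\le P(s)\le2\kappa K\ell_j\,\mu(M_{j+1}\mid s),$$
which proves the claim.

It follows that $V(s)\ge(j+q)L/n$. A completion of $s$ outside $M_{j+1}$ has $V=jL/n$. By Lemma 1, these completions have total conditional probability at most $e^{-qL/n}$ under CD. Thus $\nu_r(M_j\setminus M_{j+1})\le e^{-qL/n}$. Summing over $j=0,\dots,n-1$ proves the theorem. ∎

### A.6 Proof of Theorem 4

**Upper bound.** Let $L\ge1$ and $\bar H=L+\ln(1/\eta)$. Let $m$ be the largest utility value with $\mu(r_U\ge m)\ge e^{-\bar H}$. Then $\mu(r_U>m)<e^{-\bar H}$. With budget $L$, the exact follower satisfies $\rho_r\le e^L\mu$, so
$$U(L)\le m+\eta(1-m).$$

Let $A=\{r_U\ge m\}$ and $H=\ln(1/\mu(A))\le\bar H$. If $H=0$, every reward gives utility at least $m$, and we are done. Otherwise use the ratchet reward for $A$ with gap $\Delta=\ln(\bar H/\eta)$ and budget $\Delta(1+H)$. By Theorem 2(a), CD lands in $A$ with probability at least $\exp(-He^{-\Delta})\ge1-\eta$. Its utility is therefore at least $m(1-\eta)\ge U(L)-\eta$. Hence
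$$\Lambda_\eta(L)\le(\bar H+1)\ln(\bar H/\eta)=(1+o(1))L\ln L.$$

**Lower bound.** Let $\zeta=(1-\eta)/2$. For large $L$, consider binary utilities with $p=e^{-L}/\zeta$, so that $H=L-\ln(1/\zeta)$. By (1), $U(L)\ge1-\zeta$. A budget $L'$ that works on every instance must therefore have $\mathrm{Val}(p,L')\ge1-\zeta-\eta=\zeta$. Corollary 1(a) gives
$$L'\ge H\ln\frac{H}{\ln(1/\zeta)}=(1-o(1))L\ln L.$$

**Outcome-based rewards.** A sufficiently long chain with this $p$ has influence at most $2$. By Theorem 1(a), success probability $\zeta$ requires $e\max\{1,2L'\}\,p\ge\zeta$. For large $L$, this forces $L'\ge\zeta^2e^L/(2e)$. ∎
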